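# Constrained OCO with Backlog-Induced Delay: Minimax Backlog and Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization (OCO) with long-term constraints when feedback waits behind the backlog that constraint violations create. A backlog $Q$ delays feedback by $\tau+\rho Q$ slots. Losses and constraints are convex and Lipschitz, constraints are bounded, and the backlog drains by at most $1/(2\rho)$ per slot. For every class of constraint sequences closed under deleting and repeating entries, we determine the minimax peak backlog of deterministic algorithms within a factor $1+1/\tau$. It is $\tau(M-1)/\rho$, where $M$ is the value of a delay-free game in which violations compound multiplicatively. For these algorithms in high dimension, an unknown interior point with margin $\epsilon$ forces a backlog exponential in $1/\epsilon$, with an exponent that we identify exactly, and a common feasible point without a margin does not permit sublinear violation. We then give an efficient algorithm, Self-Clocked OCO (SC-OCO). With a common interior point and fixed problem constants, its expected dynamic regret over $T$ slots is $\mathcal O(\sqrt{\tau pT}+(\rho\sigma^2p)^{1/3}T^{2/3})$. Here $p-1$ bounds the normalized path length of the benchmark, and $\sigma^2$ bounds the variance of its constraint values. In high dimension this rate is optimal whenever it is sublinear, even for randomized algorithms that know an interior point.

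## I. Introduction

In network applications of constrained OCO, a long-term constraint states that a queue must be served at least as fast as work arrives. Accumulated violation is therefore a backlog. The controller also learns about losses and constraints late. Wang, Liang, Dong, Boudreau, and Abou-zeid [1] combined these features and bounded dynamic regret and constraint violation under a fixed feedback delay $\tau$.

Crowded links and offloaded tasks are among the causes of delay named in [1]. Such delays depend on the controller, because its own violations create the congestion. A poor decision lengthens the queue, the longer queue postpones the report of that decision, and more decisions are made without the report.

Bounds for an externally given delay do not settle this closed loop. For example, substituting $d\approx\rho Q$ into a violation bound of order $\sqrt{dT}$ yields only $Q=\mathcal O(\rho T)$. We ask when a controller can keep the loop stable, and what regret it must pay. Our contributions, under the assumptions of Section III, are as follows.

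- We characterize the minimax peak backlog of deterministic algorithms, within a factor $1+1/\tau$, for every constraint class closed under deletion and repetition (Theorem 5).

- We evaluate the backlog under the standard feasibility assumptions (Table I). The exponential lower bound persists for randomized algorithms facing one time-invariant constraint with first-order feedback. Even in one dimension, total constraint variation $\mathcal O(\log T)$ can force linear violation on any deterministic algorithm.

- We propose SC-OCO and bound its dynamic regret and backlog, given either a common interior point or per-slot interior points with bounded constraint variation (Theorem 3). In the first case, a high-dimensional lower bound matches its regret in the horizon, base delay, coupling, noise level, and path length (Theorem 6).

**Table I.** Minimax rates for fixed $\rho\le1/3$. The backlog rows concern deterministic algorithms, with unit Lipschitz constant and unit radius. The lower bounds in rows 1, 2, and 4 use high dimension.

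| Setting | Metric | Delay $\tau$ | Delay $\tau+\rho Q$ |
|---|---|---|---|
| Common feasible point, $T\ge16\tau$ | Backlog | $\mathcal O(\sqrt{\tau T})$ | $\Theta(\sqrt{\tau T}+\rho T)$ |
| Unknown interior point, small margin $\epsilon$ | Backlog, all horizons | $\mathcal O(\tau/\epsilon)$ | $\Theta(\tau e^{\rho/(4\epsilon)})$ |
| Per-slot feasibility, variation $\Delta$ | Backlog, all horizons | $\mathcal O(\tau\Delta)$ | $\Theta(\tau(e^{\rho\Delta}-1)/\rho)$ |
| I.i.d. constraints, interior point, fixed $\tau$ | Static regret | $\Theta(\sqrt T)$ | $\Theta(T^{2/3})$ |

Section II reviews earlier work, and Section III defines the model. Section IV develops SC-OCO and proves the bounds. Section V treats network resource allocation, and Section VI concludes.

## II. Related Work

With immediate feedback and an interior point, $\mathcal O(\sqrt T)$ regret and violation are attainable for adversarial constraints [3] and for stochastic constraints [4]. The interior point was later removed in both settings, at the price of a logarithmic factor in violation [5], [6]. Dynamic benchmarks without common feasibility are treated in [7]. A fixed multi-slot delay was added in [2] for static regret and in [1] for dynamic regret. In these works, violation has no effect on the arrival of feedback.

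For unconstrained learning, Weinberger and Ordentlich [8] reduced a fixed delay to immediate feedback by interleaving copies of an algorithm. Joulani, György, and Szepesvári [9] extended this reduction to variable delays. Recent dynamic regret bounds adapt to the total delay [10]. Such bounds take the realized delays as input and do not control them. Theorem 5 is a closed-loop counterpart of the reduction in [8].

Delay interacts with decisions when the learner can track only a few pending rounds [11], or when the delay is itself the payoff [12]. Closest to our model are the works of Lykouris and Weng [13] and Saketos et al. [14], where labels pass through a congested review queue. Their learners estimate stochastic parameters and can relieve congestion by declining to admit work. Here the losses are adversarial, and a decision that relieves congestion may itself have to be learned through the queue.

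We use several established ideas. Letting returned reports pace new decisions is Jacobson's self-clocking [15], and one of our recovery rules is Polyak's step [16]. Our surrogate loss is a form of drift-plus-penalty [17], passed to an OCO algorithm as in [5]. A separate recovery phase appears in [18]. The lower bounds adapt the hypercube adversary of Friedman and Linial [19], Nemirovski's hidden directions [20], and the cost of keeping a noisy queue short studied by Berry and Gallager [21].

## III. Constrained OCO with Backlog-Induced Delay

### A. Problem Formulation

In slot $t=1,\dots,T$, the controller selects $\mathbf x_t$ from a compact convex set $\mathcal X_0\subset\mathbb R^n$. It incurs the loss $f_t(\mathbf x_t)$. The constraint function $\mathbf g_t=(g_t^1,\dots,g_t^C)$ drives the queues
$$\mathbf q_t=[\mathbf q_{t-1}+\mathbf g_t(\mathbf x_t)]^+,\qquad \mathbf q_0=\mathbf 0 .$$
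Write $Q_t=\|\mathbf q_t\|_\infty$, with $Q_t=0$ for $t\le0$, and write $g_t=\max_c g_t^c$.

The *report* of slot $s$ consists of $f_s$ and $\mathbf g_s$. It can be used in slot $t$ if and only if
$$t\ge a_s\triangleq s+\tau+\rho Q_{s-1}. \tag{1}$$
Here $\tau\ge1$ is an integer and $\rho>0$. The term $\rho Q_{s-1}$ is the waiting time behind the longest queue at service rate $1/\rho$. Setting $\rho=0$ would give the feedback model of [1].

**Assumption 1.** The diameter of $\mathcal X_0$ is at most $R$. Each $f_t$ is convex, with subgradients of norm at most $D$.

**Assumption 2.** Each $g_t^c$ is convex, with subgradients of norm at most $\beta$. On $\mathcal X_0$ it satisfies $|g_t^c|\le G$ and $\rho g_t^c\ge-1/2$.

The last condition says that a queue shrinks at no more than half its service rate. With $\gamma\triangleq\min\{G,1/(2\rho)\}$, we have
$$Q_{t-1}-\gamma\le Q_t\le Q_{t-1}+[g_t(\mathbf x_t)]^+ .$$
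Consequently,
$$\tfrac12\le a_{t+1}-a_t\le1+\rho[g_t(\mathbf x_t)]^+, \tag{2}$$
and reports arrive in order. Our upper bounds also apply when reports arrive earlier than (1), since the controller can hold them back.

We call a block of $b$ slots starting at $t$ *blind* if $b\le\lceil\tau+\rho Q_{t-1}\rceil$. By (1) and (2), no report from a blind block is usable within it. Its decisions therefore do not depend on the functions presented in it.

### B. Performance Metrics

The peak backlog $\max_tQ_t$ bounds the accumulated violation of every constraint on every interval.

The dynamic regret against a benchmark $\{\mathbf u_t\}\subset\mathcal X_0$ is
$$\mathrm{RE}(T)\triangleq\sum_{t=1}^T[f_t(\mathbf x_t)-f_t(\mathbf u_t)].$$
The functions may be random. Let $\mathbb E_t$ denote expectation conditional on everything determined before $\mathbf g_t$ is drawn, including $\mathbf u_t$. The benchmark is *$(p,\sigma)$-admissible* if, almost surely,
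$$1+\frac1R\sum_{t=2}^T\|\mathbf u_t-\mathbf u_{t-1}\|_2\le p,\qquad \mathbb E_t\mathbf g_t(\mathbf u_t)\preceq\mathbf 0,\qquad \mathbb E_t\|\mathbf g_t(\mathbf u_t)-\mathbb E_t\mathbf g_t(\mathbf u_t)\|_2^2\le\sigma^2 .$$
The static and dynamic benchmarks of [1] have $\sigma=0$. The stochastic benchmark of [4], [6] has $p=1$.

Let $\mathcal G$ be a set of finite sequences of scalar functions satisfying Assumption 2, with at least one nonempty member. We call $\mathcal G$ *hereditary* if it is closed under deleting an entry and under repeating an entry in place. An instance belongs to $\mathcal G$ if $(g_1,\dots,g_T)\in\mathcal G$. Two hereditary classes will be central.

- **Common interior point, $\mathcal S(\epsilon,r)$.** Some $\tilde{\mathbf x}\in\mathcal X_0$, within distance $r$ of a known point $\mathbf x_0\in\mathcal X_0$, has $g_t(\tilde{\mathbf x})\le-\epsilon$ for all $t$.

- **Bounded variation, $\mathcal V(\epsilon,\Delta)$.** Each $g_t$ has minimum at most $-\epsilon$, and $\sum_t\|g_t-g_{t-1}\|_\infty\le\Delta$, where $g_0\equiv0$. This covers the per-slot interior points and accumulated constraint variation used in [1].

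Assumption 2 requires $\epsilon\le\gamma$, and hence $\rho\epsilon\le1/2$.

The minimax backlog of a class is
$$Q^\star(\mathcal G)\triangleq\sup_T\ \inf_{\text{deterministic algorithms}}\ \sup_{\text{instances in }\mathcal G}\ \max_{t\le T}Q_t .$$

## IV. Self-Clocked Online Convex Optimization (SC-OCO)

We first describe the algorithm. We then prove its guarantees and the general lower bounds, and finally evaluate them in special cases.

### A. SC-OCO Algorithm

SC-OCO minimizes a surrogate loss while the backlog is small. Otherwise it follows a recovery rule, which ignores the losses.

*1) Recovery rules.* Write $hg$ for a sequence $h$ followed by a function $g$. A *rule with budget $B$* for $\mathcal G$ assigns to each $h\in\mathcal G$ a decision $\mathbf x(h)\in\mathcal X_0$ and a score $S(h)\in[0,B]$. We require $S(\emptyset)=0$ and
$$S(hg)-S(h)\ge\frac1\rho\ln\big(1+\rho[g(\mathbf x(h))]^+\big)\quad\text{whenever }hg\in\mathcal G. \tag{3}$$

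Both of the following rules start at $\mathbf x(\emptyset)=\mathbf x_0$ and use $e=[g(\mathbf x(h))+\epsilon]^+$.

- The *Polyak rule*, for $\mathcal S(\epsilon,r)$ with $\epsilon>0$, sets
$$\mathbf x(hg)=\Pi_{\mathcal X_0}\big(\mathbf x(h)-e\nabla g(\mathbf x(h))/\beta^2\big),\qquad S(hg)=S(h)+e^2/(4\epsilon).$$
- The *tracking rule*, for $\mathcal V(\epsilon,\Delta)$, sets
$$\mathbf x(hg)\in\arg\min_{\mathcal X_0}g,\qquad S(hg)=S(h)+e .$$

*2) Self-clocked execution.* Let $\mathcal R$ be the set of slots in which the rule is used. At real time $u$, the *candidates* are $\emptyset$ and all sequences $h_sg_s$ with $s\in\mathcal R$ and $a_s\le u$. In slot $t\in\mathcal R$, select a candidate $h_t$ of largest score and play $\mathbf x(h_t)$.

By induction, $h_t$ is a subsequence of $(g_1,\dots,g_{t-1})$, so $h_tg_t\in\mathcal G$. Let $S_u$ be the largest candidate score at time $u$. It is nondecreasing in $u$, and
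$$\ell_s\triangleq S(h_sg_s)-S(h_s)\le S_{a_s}-S_s\qquad(s\in\mathcal R). \tag{4}$$
For the two rules above, a candidate is stored as one point and one number. Neither $r$ nor $\Delta$ needs to be known.

*3) Surrogate loss.* Let $\epsilon>0$, fix $H>0$, and set
$$\Lambda=2DR/\epsilon,\qquad W=\lceil2(\tau+\rho H)\rceil+1,\qquad Z=H+(W+1)\gamma .$$
Since $\rho\gamma\le1/2$, these choices give
$$\tau+\rho Z\le W. \tag{5}$$
Define
$$\phi(\mathbf q)=\max_{\boldsymbol\lambda\succeq\mathbf 0,\ \mathbf 1^T\boldsymbol\lambda\le\Lambda}\Big\{\boldsymbol\lambda^T\mathbf q-\frac H{2\Lambda}\|\boldsymbol\lambda\|_2^2\Big\},$$
$$F_t(\mathbf x)=f_t(\mathbf x)+\phi(\mathbf q_{t-1}+\mathbf g_t(\mathbf x))-\phi(\mathbf q_{t-1}).$$

We minimize these losses with the deterministic first-order algorithm Ader of Zhang, Lu, and Zhou [22]. Over $m$ rounds of convex losses with subgradients bounded by $L$, its regret is $\mathcal O(L\sqrt{mR(R+P)})$ against every sequence of path length $P$. It does not need to know $P$.

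*4) Complete algorithm.* Keep $W$ copies of Ader, each with horizon $\lceil T/W\rceil$.

- If $Q_{t-W-1}\le Z$, slot $t$ is a *learning slot*. Give copy $t\bmod W$ the loss $F_s$ from its previous learning slot $s$, if there is one, and play its next decision.
- Otherwise, slot $t$ is a *recovery slot*. Put $t$ in $\mathcal R$ and use the self-clocked rule.

In a learning slot, (5) shows that all reports up to slot $t-W$ have arrived. If any of them is missing, the controller therefore knows that $t$ is a recovery slot. If none is missing, it can compute $Q_{t-W-1}$. Thus the algorithm uses only available information. With the Polyak rule, it needs only function values and subgradients at its own decisions.

### B. Regret and Backlog Bounds

We begin with the budgets of the two rules.

**Lemma 1.** The Polyak rule has budget $B=\beta^2r^2/(4\epsilon)$, and the tracking rule has budget $B=\Delta+\epsilon$. Both satisfy
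$$[g(\mathbf x(h))+\epsilon/2]^+\le2\,(S(hg)-S(h)). \tag{6}$$

*Proof:* Consider the Polyak rule. If $e>0$, convexity gives $\nabla g(\mathbf x(h))^T(\mathbf x(h)-\tilde{\mathbf x})\ge e$. Projection is nonexpansive, so
$$\|\mathbf x(hg)-\tilde{\mathbf x}\|_2^2\le\|\mathbf x(h)-\tilde{\mathbf x}\|_2^2-e^2/\beta^2. \tag{7}$$
This also holds for $e=0$. Hence $\sum e^2\le\beta^2r^2$ along any sequence in the class. The inequalities $e-\epsilon\le e^2/(4\epsilon)$ and $e-\epsilon/2\le e^2/(2\epsilon)$ give (3) and (6).

For the tracking rule, the first increment is at most $\|g_1\|_\infty+\epsilon$. Each later decision has value at most $-\epsilon$ under the preceding function. The corresponding increment is therefore at most the sup-norm distance between the two functions. This proves the budget, and (3) and (6) are immediate. ∎

The next lemma controls the closed loop. Its potential gives each pending slot a weight, determined by the unspent budget at that time.

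**Lemma 2.** Suppose that a rule with budget $B$ is executed in all slots $s,\dots,t$. Then
$$\tau+1+\rho Q_t\le e^{\rho B}(\tau+1+\rho Q_{s-1}).$$

*Proof:* Let $\omega(u)=e^{\rho(B-S_u)}$. This function is nonincreasing and takes values in $[1,e^{\rho B}]$. By (3) and (4),
$$(1+\rho[g_j(\mathbf x_j)]^+)\,\omega(a_j)\le\omega(j)\qquad(j\in\mathcal R).$$
Define $\Psi_j=\int_{j-1}^{a_j}\omega(\lceil u\rceil)\,du$. For $s\le j\le t$, (2) gives
$$\Psi_{j+1}-\Psi_j=\int_{a_j}^{a_{j+1}}\omega(\lceil u\rceil)\,du-\omega(j)\le(1+\rho[g_j(\mathbf x_j)]^+)\,\omega(a_j)-\omega(j)\le0 .$$
The interval defining $\Psi_j$ has length $\tau+1+\rho Q_{j-1}$. Therefore
$$\tau+1+\rho Q_t\le\Psi_{t+1}\le\Psi_s\le e^{\rho B}(\tau+1+\rho Q_{s-1}).\qquad∎$$

We can now bound the backlog and regret of SC-OCO together.

**Theorem 3.** Suppose that the instance belongs almost surely to $\mathcal S(\epsilon,r)$ or to $\mathcal V(\epsilon,\Delta)$, where $\epsilon>0$. Run SC-OCO with the corresponding rule, and let $B$ be its budget. Then, almost surely, for all $t$,
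$$\tau+1+\rho Q_t\le N\triangleq(W+1)(1+\rho G)e^{\rho B}. \tag{8}$$
For every $(p,\sigma)$-admissible benchmark and an absolute constant $c_1$,
$$\mathbb E\,\mathrm{RE}(T)\le c_1(D+\Lambda\beta)R\sqrt{WpT}+\frac{\Lambda\sigma^2T}{2H}+2\Lambda BN. \tag{9}$$

*Proof: Backlog.* Put $Z'=Z+(W+1)G$. By (5), $\tau+1+\rho Z'\le(W+1)(1+\rho G)$. This proves (8) when $Q_t\le Z'$.

Otherwise, let $t_0<t$ be the last index with $Q_{t_0}\le Z$. The backlog grows by at most $G$ per slot, so $t>t_0+W+1$ and $Q_{t_0+W+1}\le Z'$. All of $t_0+W+2,\dots,t$ are recovery slots, and Lemma 2 gives (8).

*Properties of $\phi$.* The function $\phi$ is convex, nonnegative, and nondecreasing in each coordinate. It satisfies $\phi(\mathbf 0)=0$ and $\phi(\mathbf q)=\phi([\mathbf q]^+)$. By strong concavity of the maximand, $\nabla\phi$ is the maximizing $\boldsymbol\lambda$ and is $(\Lambda/H)$-Lipschitz.

If the sum constraint is slack, the maximizer equals $\Lambda[\mathbf q]^+/H$. Hence
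$$\max_cq^c\ge H\quad\Longrightarrow\quad\mathbf 1^T\nabla\phi(\mathbf q)=\Lambda. \tag{10}$$
Each $F_t$ is convex, with subgradients bounded by $D+\Lambda\beta$. The $\phi$ terms telescope along the decisions, so
$$\mathrm{RE}(T)\le\sum_{t=1}^T[F_t(\mathbf x_t)-f_t(\mathbf u_t)]. \tag{11}$$

*Learning slots.* Every subsequence of the benchmark has path length at most $(p-1)R$. Apply the Ader bound to each copy, padding unused rounds with zero losses. Summing over the copies gives
$$\sum_{t\notin\mathcal R}[F_t(\mathbf x_t)-F_t(\mathbf u_t)]\le c_1(D+\Lambda\beta)R\sqrt{WpT}.$$
When $W>T$, this inequality follows directly from the Lipschitz bound.

Let $\boldsymbol\xi_t=\mathbf g_t(\mathbf u_t)-\mathbb E_t\mathbf g_t(\mathbf u_t)$. Monotonicity and smoothness of $\phi$ give
$$\mathbb E_t[F_t(\mathbf u_t)-f_t(\mathbf u_t)]\le\mathbb E_t\phi(\mathbf q_{t-1}+\boldsymbol\xi_t)-\phi(\mathbf q_{t-1})\le\frac{\Lambda\sigma^2}{2H}.$$
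The type of slot $t$ is determined before $\mathbf g_t$ is drawn. Learning slots therefore contribute at most the first two terms of (9).

*Recovery slots.* For $t\in\mathcal R$, we have $Q_{t-1}>Z-W\gamma\ge H+\epsilon$. Put $y=\max\{g_t(\mathbf x_t),-\epsilon/2\}$. Condition (10) holds on the segment from $\mathbf q_{t-1}$ to $\mathbf q_{t-1}+y\mathbf 1$. Thus
$$\phi(\mathbf q_t)\le\phi(\mathbf q_{t-1}+y\mathbf 1)=\phi(\mathbf q_{t-1})+\Lambda y .$$
Since $DR=\Lambda\epsilon/2$, it follows that
$$F_t(\mathbf x_t)-f_t(\mathbf u_t)\le DR+\Lambda y=\Lambda[g_t(\mathbf x_t)+\epsilon/2]^+. \tag{12}$$
By (4) and (6), the right side is at most $2\Lambda(S_{\lceil a_t\rceil}-S_t)$.

By (8), $\lceil a_t\rceil-t\le N$. Each increment $S_{u+1}-S_u$, for integer $u$, is therefore counted in at most $N$ slots. These increments sum to at most $B$, so recovery slots contribute at most $2\Lambda BN$ to (11). ∎

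We next show that the exponential factor in Lemma 2 describes the problem itself. For a hereditary class, define
$$M(\mathcal G)\triangleq\inf_{\mathbf x(\cdot)}\ \sup_{k,\ (g_1,\dots,g_k)\in\mathcal G}\ \prod_{i=1}^k\Big(1+\rho\big[g_i(\mathbf x(g_1,\dots,g_{i-1}))\big]^+\Big).$$
This game has immediate feedback and no queue. Its finite-round values are $M_0(h)=1$ and
$$M_{k+1}(h)=\min_{\mathbf x\in\mathcal X_0}\ \sup_{g:\,hg\in\mathcal G}(1+\rho[g(\mathbf x)]^+)\,M_k(hg).$$
The minimum exists by compactness and lower semicontinuity.

**Lemma 4.** We have $M(\mathcal G)=\sup_kM_k(\emptyset)$. If this value is finite, there is a rule with budget $\rho^{-1}\ln M(\mathcal G)$.

*Proof:* Against any strategy, choosing near-maximizers in the recursion shows that $M(\mathcal G)\ge M_k(\emptyset)$. By induction, $M_k(h)$ is nondecreasing in $k$. Let $w(h)=\sup_kM_k(h)\ge1$, and suppose that $w(\emptyset)<\infty$.

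Whenever $w(h)<\infty$, the sets
$$\{\mathbf x\in\mathcal X_0:(1+\rho[g(\mathbf x)]^+)M_k(hg)\le w(h)\text{ whenever }hg\in\mathcal G\}$$
are nonempty, compact, and decreasing in $k$. A point $\mathbf x(h)$ in their intersection satisfies
$$(1+\rho[g(\mathbf x(h))]^+)\,w(hg)\le w(h).$$
In particular, every $w(h)$ is finite, by induction on the length of $h$. Multiplying these inequalities gives $M(\mathcal G)\le w(\emptyset)$. The scores $S(h)=\rho^{-1}\ln(w(\emptyset)/w(h))$ define the required rule. ∎

**Theorem 5.** For every hereditary class $\mathcal G$, with $M=M(\mathcal G)\in[1,\infty]$,
$$\frac{\tau}{\rho}(M-1)\le Q^\star(\mathcal G)\le\frac{\tau+1}{\rho}(M-1).$$
One algorithm meets the upper bound for all horizons.

*Proof:* If $M$ is finite, execute the rule of Lemma 4 in every slot. Lemma 2 with $s=1$ gives the upper bound.

For the lower bound, fix $k$ and $\theta\in(0,1)$. Take $T$ large enough to contain $k$ consecutive blind blocks on any instance. This is possible because $Q_t\le Gt$. Fix a deterministic algorithm and use a single constraint. The adversary maintains a sequence $h$, initially empty, and performs steps $i=1,\dots,k$.

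At step $i$, let $t$ be the first slot without an assigned function, and let $d=\tau+\rho Q_{t-1}$. The next $\lceil d\rceil$ slots form a blind block, so their decisions are already determined. Let $\bar{\mathbf x}$ be their average. Choose $g$ with $hg\in\mathcal G$ and
$$(1+\rho[g(\bar{\mathbf x})]^+)M_{k-i}(hg)\ge\theta M_{k-i+1}(h),$$
and append it to $h$.

If $g(\bar{\mathbf x})\le0$, assign no slots in this step. Otherwise, present $g$ throughout the block. By Jensen's inequality, the backlog then grows by at least $\lceil d\rceil g(\bar{\mathbf x})$. In either case, $d$ is multiplied by at least $1+\rho[g(\bar{\mathbf x})]^+$.

After $k$ steps, $d\ge\theta^k\tau M_k(\emptyset)$. Fill the remaining slots with the last entry of $h$. The instance arises from $h$ by deletions and repetitions, so it belongs to $\mathcal G$. Let $\theta\to1$ and then $k\to\infty$. ∎

The regret bound also cannot be improved in order. In the following construction, a short queue requires costly service, while a long queue hides the losses.

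**Theorem 6.** Let $0<\rho\le1/3$, $0\le\sigma\le1/2$, and $p\in\{1,\dots,T\}$. There is a box of dimension at most $T+1$ and one i.i.d. affine constraint, with a known interior point of margin $1/2$, for which the following holds. For every randomized algorithm, some fixed sequence of affine losses and some $(p,\sigma)$-admissible benchmark satisfy
$$\mathbb E\,\mathrm{RE}(T)\ge c_2\min\big\{T,\ \sqrt{\tau pT}+(\rho\sigma^2p)^{1/3}T^{2/3}\big\}.$$
Here $c_2>0$ and $D,R,\beta,G$ are absolute constants. No restriction is placed on the algorithm's violation.

*Proof:* Set
$$b^\star=(\rho\sigma^2/32)^{2/3}(T/p)^{1/3},\qquad b=\min\{\lfloor T/p\rfloor,\max\{\tau,\lfloor b^\star\rfloor\}\}.$$
Since $b\ge\frac12\min\{T/p,\max\{\tau,b^\star\}\}$, it suffices to prove a lower bound of $\sqrt{pbT}/4$.

Let $m=\lfloor T/(pb)\rfloor$, $v=m^{-1/2}$, and $\mathcal X_0=[0,1]\times[-v,v]^m$. Use $p$ phases, each containing $m$ blocks of $b$ slots. They occupy $T'=pmb\ge T/2$ slots.

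Draw an independent uniform sign $s$ for each block in advance. In the $i$th block of a phase, present
$$f_t(y,\mathbf z)=y+v-sz_i,\qquad g_t(y,\mathbf z)=\sigma\xi_t-y,$$
where the $\xi_t$ are independent uniform signs. After slot $T'$, use $f_t=y$ and the same constraint distribution.

The assumptions hold with $D=\sqrt2$, $R=\sqrt5$, $\beta=1$, and $G=3/2$. Any point with $y=1$ has margin $1/2$. All losses are nonnegative. The benchmark takes $y=0$ and sets $\mathbf z$ to $v$ times the current phase's sign vector. It is admissible and has zero loss.

Let $J$ be the expected number of blocks that are not blind, and let $Y=\mathbb E\sum_{t\le T'}y_t$. Whether a block is blind does not depend on its sign. If it is blind, neither do its decisions. Hence
$$\mathbb E\,\mathrm{RE}(T)\ge Y+vb(pm-J).$$
If $J\le pm/2$, this is at least $vT'/2\ge\sqrt{pbT}/4$.

Suppose instead that $J>pm/2\ge T/(4b)$. Then $b>\tau$, and so $b\le b^\star$. Put $K=2b/\rho$, and let $\psi$ satisfy $\psi(0)=0$ and $\psi'(q)=\min\{[q]^+,K\}$. This function is convex and $K$-Lipschitz, so
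$$\psi(Q_t)\ge\psi(Q_{t-1}+\sigma\xi_t)-Ky_t .$$
For $q\ge0$, the difference $\mathbb E\psi(q+\sigma\xi_t)-\psi(q)$ is nonnegative. It is at least $\sigma^2/4$ if $q+\sigma\le K$.

A block that is not blind starts with backlog below $b/\rho$. Each of its slots therefore has $Q_{t-1}+\sigma\le b/\rho+b\sigma\le K$. Summing the drifts gives
$$K\,\mathbb EQ_{T'}\ge\mathbb E\psi(Q_{T'})\ge\sigma^2bJ/4-KY .$$
Since $y_t\ge0$, we also have $\mathbb EQ_t^2\le\mathbb EQ_{t-1}^2+\sigma^2$. Thus $\mathbb EQ_{T'}\le\sigma\sqrt T$, and
$$Y\ge\frac{\rho\sigma^2T}{32b}-\frac{\sqrt T}2\ge\frac12\sqrt{pbT},$$
where the last step uses $b\le b^\star$.

The bound holds on average over the block signs, so it holds for some fixed choice of them. ∎

### C. Discussion on the Regret and Backlog Bounds

Below, $\mu\triangleq\rho\beta r$. The *ball setting* means that $\mathcal X_0$ is the ball of radius $r$ about $\mathbf x_0=\mathbf 0$ and that $G\ge2\beta r$.

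#### 1) Optimal Dynamic Regret

**Corollary 7.** In Theorem 3, take $H=\max\{\epsilon,(\sigma^4T/(\rho p))^{1/3}\}$. Then
$$\mathbb E\,\mathrm{RE}(T)=\mathcal O\big(\sqrt{\tau pT}+(\rho\sigma^2p)^{1/3}T^{2/3}\big),\qquad \tau+\rho Q_t=\mathcal O\big(\tau+(\rho\sigma^2)^{2/3}(T/p)^{1/3}\big).$$
The constants depend only on $D,R,\beta,G,\epsilon$, and $B$.

*Proof:* We have $\rho\le1/(2\epsilon)$ and $W=\mathcal O(\tau+(\rho\sigma^2)^{2/3}(T/p)^{1/3})$. If $W\le T$, then $N=\mathcal O(W)=\mathcal O(\sqrt{WpT})$. If $W>T$, the regret is at most $DRT\le DR\sqrt{WpT}$. Substitute in (8) and (9). ∎

**Remark 1.** For benchmarks feasible in every slot, $\sigma=0$ and $H=\epsilon$. SC-OCO then has regret $\mathcal O(\sqrt{\tau pT})$ for all $p$ simultaneously. Its peak delay is at most $(2\tau+3)(1+\rho G)e^{\rho B}$, regardless of $T$.

#### 2) Unknown Interior Point

**Corollary 8.** In the ball setting, let $0<\epsilon\le\beta r/2$ and $n\ge k\triangleq\lfloor\beta^2r^2/(4\epsilon^2)\rfloor$. Then
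$$\tfrac23e^{-\mu^2/8}\,e^{\rho\beta^2r^2/(4\epsilon)}\le(1+\rho\epsilon)^k\le M(\mathcal S(\epsilon,r))\le e^{\rho\beta^2r^2/(4\epsilon)} .$$
For fixed $\rho,\beta,r$, it follows that
$$Q^\star(\mathcal S(\epsilon,r))=\Theta\big(\tau e^{\rho\beta^2r^2/(4\epsilon)}\big)\qquad\text{as }\epsilon\to0 .$$

*Proof:* A rule with budget $B$ gives $M\le e^{\rho B}$ by (3). The upper bound thus follows from Lemma 1.

In round $i\le k$ of the delay-free game, present $g(\mathbf x)=|\beta x_i-2\epsilon s_i|-\epsilon$. Choose $s_i\in\{-1,1\}$ so that its value at the learner's decision is at least $\epsilon$. The point $(2\epsilon/\beta)(s_1,\dots,s_k,0,\dots,0)$ lies in the ball and has margin $\epsilon$. Hence $M\ge(1+\rho\epsilon)^k$.

The first inequality follows from $\ln(1+y)\ge y-y^2/2$ and $1+\rho\epsilon\le3/2$. Theorem 5 gives the last claim. ∎

For $\sigma=0$, the peak delay of SC-OCO on this class is therefore optimal within a factor depending only on $\mu$ and $\rho G$. This holds even in comparison with algorithms that ignore the losses.

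#### 3) Time-Invariant Constraints

The same growth occurs for one unknown function under first-order feedback, and randomization does not prevent it.

**Theorem 9.** Use the setting of Corollary 8, and let $\theta\in(0,1)$. Suppose that a report contains only the constraint's value and one subgradient at the decision. For all sufficiently large $n$ and $T$, there is a distribution over time-invariant instances in $\mathcal S(\epsilon,r)$ such that every randomized algorithm has
$$\tau+\rho\max_tQ_t\ge\theta\tau(1+\rho\epsilon)^k$$
with probability at least $\theta$.

*Proof:* Choose $\delta>0$ so that $y=\epsilon-(k+1)\delta$ is positive and $(1+\rho y)^k\ge\theta(1+\rho\epsilon)^k$. For a uniformly random orthonormal family $\mathbf e_1,\dots,\mathbf e_k$, define
$$g^{(j)}(\mathbf x)=\max\Big\{-\epsilon,\ \max_{i\le j}\big(\epsilon-i\delta-\beta\mathbf e_i^T\mathbf x\big)\Big\}.$$
The instance has zero losses and constraint $g^{(k)}$. The point $(2\epsilon/\beta)\sum_i\mathbf e_i$ has margin $\epsilon$. Reports give the gradient of the first maximizing term.

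Let block $j\le k$ have length $\lceil\tau(1+\rho y)^{j-1}\rceil$. Consider an auxiliary run that uses $g^{(j)}$ in block $j$ and withholds its reports at least until the block ends. In that run, decisions in block $j$ depend only on $\mathbf e_1,\dots,\mathbf e_{j-1}$ and the algorithm's randomness. For these decisions and $i\ge j$, we have $\mathbb E(\mathbf e_i^T\mathbf x_t)^2\le r^2/(n-k)$.

The total length of the blocks does not depend on $n$. By Markov's inequality and a union bound, for large $n$ all these inner products satisfy $\beta|\mathbf e_i^T\mathbf x_t|<\delta/2$ with probability at least $\theta$.

On this event, at each decision in block $j$, term $j$ is at least $y$ and strictly exceeds every later term. The functions $g^{(j)}$ and $g^{(k)}$ therefore give identical reports. By induction, $\tau+\rho Q\ge\tau(1+\rho y)^j$ after block $j$. Every block is then blind, so withholding has no effect. The auxiliary run coincides with the true run, which proves the claim. ∎

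#### 4) Slowly Varying Constraints

With a fixed delay, the violation bound of [1] is sublinear whenever the accumulated constraint variation is. In the closed loop, the tolerable variation is logarithmic.

**Corollary 10.** Let $\mathcal X_0=[-1,1]$.

(a) For $\Delta>0$, we have $M(\mathcal V(0,\Delta))=e^{\rho\Delta}$.

(b) Let $\epsilon>0$, $G\ge3\epsilon$, and $\beta\ge2\epsilon$. Every deterministic algorithm has $\sum_{t\le T}g_t(x_t)\ge\epsilon T$ on some instance in $\mathcal V(\epsilon,\,8\epsilon+5\rho^{-1}\ln T)$.

*Proof:* (a) The upper bound follows from Lemma 1. For small $v>0$, use the functions $v(1+x)/2$ and $v(1-x)/2$. Repeat the current function whenever its value at the learner's decision is at least $v^2$, and switch otherwise.

The first function and each switch use variation $v$. Each switch causes violation at least $v-v^2$. Either the product diverges through repetitions, or $\lfloor\Delta/v\rfloor-1$ switches occur. Thus
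$$M\ge(1+\rho(v-v^2))^{\lfloor\Delta/v\rfloor-1},$$
which tends to $e^{\rho\Delta}$ as $v\to0$.

(b) Divide time into maximal blind blocks, truncating the last at $T$. In each block, present whichever of $\epsilon(1+2x)$ and $\epsilon(1-2x)$ has the larger total. Its average over the block is at least $\epsilon$.

Each full block multiplies $\tau+\rho Q$ by at least $1+\rho\epsilon$. There are therefore at most $2+\ln T/\ln(1+\rho\epsilon)$ blocks, each using variation at most $4\epsilon$. Finally, $\ln(1+\rho\epsilon)\ge4\rho\epsilon/5$. ∎

Conversely, Lemmas 1 and 2 give backlog $\mathcal O(\tau T^c/\rho)$ whenever $\Delta\le c\rho^{-1}\ln T$.

#### 5) No Interior Point

With immediate feedback, a common feasible point suffices for sublinear violation [5]. The next theorem shows that any fixed $\rho>0$ rules out a dimension-free guarantee of this kind. Define
$$U_\tau(T)\triangleq\beta r\sqrt{\tau T}+\rho\beta^2r^2T/4 .$$

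**Theorem 11.** On $\mathcal S(0,r)$, some deterministic algorithm has $\sum_{t\le T}[g_t(\mathbf x_t)]^+\le U_{\tau+1}(T)$.

Conversely, consider the ball setting with $n\ge T$ and $\zeta\triangleq\sqrt{\tau/T}+\mu/2<1$. For every deterministic algorithm, some instance in $\mathcal S(0,r)$ has
$$Q_T=\sum_{t\le T}g_t(\mathbf x_t)\ge\Big(\frac{1-\zeta^2}{1+\mu/4}\Big)^2U_\tau(T).$$

*Proof:* For the upper bound, execute the self-clocked Polyak update in every slot, with $\epsilon=0$ and score increment $e^2$. By (7), all scores are at most $\beta^2r^2$.

Put $e_s=[g_s(\mathbf x_s)]^+$ and $d_s=\tau+1+\rho\sum_{j<s}e_j$. Then $d_s$ is nondecreasing and $d_s\ge\lceil a_s\rceil-s$. By (4),
$$\sum_s\frac{e_s^2}{d_s}\le\sum_{u\in\mathbb N}(S_{u+1}-S_u)\sum_{s:\,s\le u<\lceil a_s\rceil}\frac1{d_s}\le\beta^2r^2 .$$
For the last step, let $s_0$ be the first index in the inner sum. That sum has at most $d_{s_0}$ terms, each at most $1/d_{s_0}$.

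Since $\sqrt{d_{s+1}}-\sqrt{d_s}\le\rho e_s/(2\sqrt{d_s})$, the Cauchy–Schwarz inequality gives
$$\sqrt{d_{T+1}}\le\sqrt{\tau+1}+\mu\sqrt T/2 .$$
Squaring proves the upper bound.

For the lower bound, define $\delta_0=\tau$ and
$$b_i=\lceil\delta_{i-1}\rceil,\qquad v_i=\beta r\sqrt{b_i/T},\qquad\delta_i=\delta_{i-1}+\rho v_ib_i .$$
Use as many blocks of lengths $b_1,b_2,\dots$ as fit in the horizon. Suppose that there are $k$, with total length $T'$. Then $T-T'<\delta_k$. Present the zero function afterwards.

In block $i$, present $|\beta x_i-s_iv_i|$ for a sign $s_i$. If $\tau+\rho Q\ge\delta_{i-1}$ at its start, the block is blind. One of the two signs then makes its total at least $v_ib_i$. By induction, $Q_T\ge(\delta_k-\tau)/\rho$. The point with coordinates $s_iv_i/\beta$ is feasible for all slots. It lies in the ball because $\sum_iv_i^2\le\beta^2r^2$.

We have $\delta_{i-1}\le b_i$ and $\delta_i\le(1+\mu)b_i$. Therefore
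$$\sqrt{\delta_i}-\sqrt{\delta_{i-1}}\ge\frac{\mu b_i}{(2+\mu/2)\sqrt T}.$$
With $\lambda=(T'/T)/(1+\mu/4)$, summation gives $\sqrt{\delta_k}\ge\sqrt\tau+\lambda\mu\sqrt T/2$. Hence $Q_T\ge\lambda^2U_\tau(T)$.

If $\delta_k\ge\zeta^2T=\tau+\rho U_\tau(T)$, then $Q_T\ge U_\tau(T)$. Otherwise $T'/T\ge1-\zeta^2$, which completes the proof. ∎

The factor in the lower bound exceeds $1/9$ when $\mu\le1$ and $T\ge16\tau$. It tends to $1$ as $\mu$ and $\tau/T$ tend to zero. For $\mu>1$, using functions with a smaller Lipschitz constant still gives linear violation.

**Remark 2.** Growing dimension is necessary in Theorem 11. Bubeck et al. [23] give an online selection from nested convex sets in a ball of radius $r$, with total movement $\mathcal O(r\sqrt{n\log n})$ for $n\ge2$. Apply it to the successive feasible sets. Each violation is at most $\beta$ times the next movement, so $\ln M(\mathcal S(0,r))=\mathcal O(\mu\sqrt{n\log n})$. In the ball setting, the functions $|\beta x_i\pm\beta r/\sqrt n|$ give $M\ge(1+\mu/\sqrt n)^n$. By Theorem 5, the backlog is finite in each fixed dimension, but for fixed $\mu$ it grows at least exponentially in $\sqrt n$.

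## V. Application to Network Resource Allocation

The allocation problem in [1] has a box of transmission and processing rates and constraints $\mathbf g_t(\mathbf x)=\mathbf C\mathbf x+\mathbf d_t$. The matrix $\mathbf C$ encodes the topology, and $\mathbf d_t$ contains the arrivals. Suppose that reports share the congested resources, so that (1) and Assumption 2 apply.

If a known allocation serves every arrival vector with margin $\epsilon$, take it as $\mathbf x_0$. Then $r=B=0$, and the exponential factor disappears. For random arrivals, however, it is more natural to require a margin only on average, as in [4]. SC-OCO covers this case after grouping slots into frames.

**Corollary 12.** Let the $\mathbf g_t$ be i.i.d. and independent of the past. Suppose that $\mathbb E\mathbf g_t(\tilde{\mathbf x})\preceq-\epsilon\mathbf 1$ for some unknown $\tilde{\mathbf x}\in\mathcal X_0$, with $\epsilon>0$. For fixed $D,R,\beta,G,\epsilon$, there is an algorithm with
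$$\mathbb E\,\mathrm{RE}(T)=\mathcal O\big(\sqrt{(\tau+\log(CT))T}+(\rho\sigma^2)^{1/3}T^{2/3}\big)$$
against every $(1,\sigma)$-admissible benchmark. With probability at least $1-1/T$, its peak delay is $\mathcal O(\tau+\log(CT)+(\rho\sigma^2)^{2/3}T^{1/3})$.

*Proof:* Assume $T\ge2$. Hold the decision fixed over frames of $m=\lceil8G^2\epsilon^{-2}\ln(CT^2)\rceil$ slots, and average the functions within each frame. The claims are trivial if $m>T$. By Hoeffding's inequality and a union bound, the averaged instance belongs to $\mathcal S(\epsilon/2,R)$ with probability at least $1-1/T$.

Let $Q'_k$ be the backlog of the averaged instance. Any interval consists of full frames and at most two partial frames. For a slot $s$ in frame $k$, this gives $Q_{s-1}\le mQ'_{k-1}+2mG$. All reports of frame $k$ are therefore available in frame $j$ whenever
$$j\ge k+\tau'+\rho Q'_{k-1},\qquad\tau'=\lceil1+\tau/m+2\rho G\rceil .$$

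Run SC-OCO on the frames with base delay $\tau'$, margin $\epsilon/2$, and variance $\sigma^2/m$, tuned as in Corollary 7. The Polyak updates are defined even if the margin fails. The proof of Theorem 3 uses membership in the class only to bound the backlog and the sum of (12). On the exceptional event that sum is $\mathcal O(T/m)$, so its contribution to the expected regret in the original slots is $\mathcal O(1)$.

Multiply the bounds of Corollary 7 by $m$, and add $\mathcal O(m)$ for the incomplete last frame. ∎

The instance in Theorem 6 has a box domain and one constraint of the form $\mathbf C\mathbf x+\mathbf d_t$, with i.i.d. $\mathbf d_t$. Thus the minimax static regret for general stochastic allocation problems of this form is $\Theta(T^{2/3})$ in high dimension, with the other parameters fixed as in that theorem and $\sigma>0$. Immediate feedback permits $\mathcal O(\sqrt T)$ [4]. Giving reports a channel that bypasses the data queues can therefore change the regret exponent.

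## VI. Conclusions

We have studied constrained OCO in which violations delay the feedback needed to correct them. For hereditary constraint classes, one delay-free game determines the minimax backlog of deterministic algorithms within a factor $1+1/\tau$. Violations compound in this game, which explains the exponential dependence on the inverse margin and on the constraint variation. With a common interior point, SC-OCO attains the optimal dimension-free regret rate in $T,\tau,\rho,\sigma$, and $p$.

We have not determined the best dependence of regret on the margin, or the minimax regret in a fixed dimension. In particular, we do not know whether sublinear regret and sublinear backlog can be achieved together in fixed dimension without an interior point.
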